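# Optimized quantum $f$-divergences and the adaptive Chernoff exponent for an isometry versus a channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Chernoff bound gives the best exponential rate at which the error in distinguishing two states can decay. For channels, which can be probed adaptively, this rate has been known only in special cases. In this paper, I determine it for every pair of finite-dimensional channels of which one is an isometry. It is the minimum of the amortized sandwiched Rényi divergence over the orders $\alpha\in[1/2,1]$, and it has a variational formula that involves only one copy of the Kraus operators. Every smaller rate is attained by a protocol that has a fixed finite memory and never rejects the isometry. When the isometry is unitary, the rate equals the regularized relative entropy, so that the Chernoff and Stein exponents coincide. The proof rests on Wilde's optimized $f$-divergences. They are a complete set of monotones when the first argument is pure, and a fixed-point argument reduces the whole family to its sandwiched Rényi members. The same method gives the optimal rate at which such a pair of channels can be converted exactly into any pair of distinct states whose second member has full rank.

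## I. Introduction

Hypothesis testing is the main source of operational meaning for quantum divergences. Given many copies of one of two states, the relative entropy is the best decay rate of one kind of error when the other is held fixed [1]. This rate is called the Stein exponent. The best decay rate of the average error is the Chernoff exponent [2], and it is typically smaller.

The same questions can be asked about two channels. The tester may then keep a quantum memory and build each input from the earlier outputs. The Stein exponent of this problem is now understood. It is the regularized relative entropy $D^{\rm reg}$ of the channels, adaptivity does not improve it [3], [4], and the strong converse was recently established [5].

Much less is known about the Chernoff exponent. It has been found for classical channels [6], classical–quantum channels [7], environment-seizable channels [8], and certain idempotent channels [9]. In all of these cases adaptivity does not help, whereas in general it does [7], [10]. Duan, Feng, and Ying characterized the pairs that can be distinguished perfectly with finitely many uses [11], and Yu and Zhou showed that the exponent is finite for all other pairs [12]. For those pairs there are general upper bounds, such as the amortized sandwiched Rényi divergence of order $1/2$ [8]. To my knowledge, the exact value has remained open even for an ideal gate tested against a general noisy one.

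The tool used here comes from a different line of work. Wilde [13] introduced the optimized quantum $f$-divergence for an operator anti-monotone function $f$. He proved its data processing inequality and showed that power functions give the sandwiched Rényi divergences of [14].

In this paper, I use the full family to show that the adaptive Chernoff exponent of an isometric channel $\mathcal V$ and an arbitrary channel $\mathcal M$, in finite dimensions, is
$$
\xi=\min_{1/2\le\alpha\le1}\widetilde D^{\mathcal A}_\alpha(\mathcal V\|\mathcal M),\tag{1}
$$
where $\widetilde D^{\mathcal A}_\alpha$ is the amortized sandwiched Rényi divergence. The exponent does not change if the tester is forbidden ever to reject $\mathcal V$. If $\mathcal V$ is unitary, then $\xi=D^{\rm reg}(\mathcal V\|\mathcal M)$. An adaptive tester of a gate can therefore remove one kind of error entirely, at no cost in the exponent of the other.

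The difficulty is achievability. An amortized divergence is the gain from one channel use when the two inputs are already distinguishable. To collect that gain repeatedly, the tester must rebuild the inputs from the outputs. I show that any obstruction to doing so is an optimized $f$-divergence, and that the obstructions form a compact convex set invariant under rescaling. If this set is nonempty, it contains a fixed point of the rescaling, and the fixed points are exactly the sandwiched Rényi divergences.

Section II treats the optimized $f$-divergence of a pure state, and Section III proves (1). Section IV gives the single-use formula, and Section V discusses unitary gates and an example. Section VI applies the method to exact conversion, and Section VII concludes.

## II. Optimized quantum $f$-divergence of a pure state

All systems are finite-dimensional and logarithms are natural. The same letter denotes a unit vector and its projector, and identity operators and channels are suppressed. *Anti-monotone* means operator anti-monotone on $(0,\infty)$.

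**Definition 1 (Optimized $f$-divergence [13]).** Let $f$ be anti-monotone, let $\rho$ be a state, and let $Y>0$. Let $\varphi$ purify $\rho$, with purifying system $S$. Then
$$
\widetilde Q_f(\rho\|Y)=\sup_\tau\,\langle\varphi|f(\tau_S^{-1}\otimes Y)|\varphi\rangle,\tag{2}
$$
where $\tau$ ranges over the invertible states of $S$.

For a pure state $\psi$, this reduces to
$$
\widetilde Q_f(\psi\|Y)=\langle\psi|f(Y)|\psi\rangle.\tag{3}
$$

Throughout, an order $\alpha\in[1/2,\infty]$ is paired with the number $s=(1-\alpha)/\alpha\in[-1,1]$. The sandwiched Rényi divergence is
$$
\widetilde D_\alpha(\rho\|Y)=-\frac1s\log\big\|Y^{s/2}\rho Y^{s/2}\big\|_\alpha,\tag{4}
$$
and $\widetilde D_1=D$ is the relative entropy. For singular $Y$, one takes the limit along $Y+\varepsilon I$. This quantity is additive, obeys data processing, is non-decreasing in $\alpha$, and is non-increasing in $Y$ [15]. Replacing $Y$ by $cY$ subtracts $\log c$. For a pure state,
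$$
\widetilde D_\alpha(\psi\|Y)=-\frac1s\log\langle\psi|Y^s|\psi\rangle,\qquad D(\psi\|Y)=-\langle\psi|\log Y|\psi\rangle.\tag{5}
$$
This is a strictly increasing function of $\widetilde Q_{f_s}(\psi\|Y)$, where $f_s(x)=(1-x^s)/s$ and $f_0(x)=-\log x$.

The identification of $\widetilde D_\alpha$ as an optimized divergence [13], [14] can be written as
$$
\widetilde D_\alpha(\rho\|Y)=\sup_\tau\widetilde D_\alpha(\varphi\|\tau_S^{-1}\otimes Y),\qquad Y>0.\tag{6}
$$
It holds for every purification $\varphi$. Indeed, the marginal of $Y^{s/2}|\varphi\rangle$ on $S$ has the same nonzero spectrum as $Y^{s/2}\rho Y^{s/2}$, so (6) is Hölder duality for $s\ne0$ and Klein's inequality for $s=0$.

By Löwner's theorem [16], the anti-monotone functions are exactly those of the form
$$
f(x)=f(1)+\int_0^1g_t(x)\,d\mu(t),\qquad g_t(x)=\frac{1-x}{1-t+tx},\tag{7}
$$
with $\mu$ a finite positive measure on $[0,1]$. The measure is unique, its mass is $-f'(1)$, and $f''(1)=2\int t\,d\mu(t)$.

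For pure states, data processing has a converse. The next proposition is, in different language, the finite-dimensional case of Ameur's theorem on Hilbert couples [17]. I include a short proof.

**Proposition 2 (Completeness).** *Let $\psi$ and $\phi$ be unit vectors, and let $Y>0$ and $Z>0$ act on their respective spaces. The following are equivalent.*

*(i) $\widetilde Q_f(\psi\|Y)\ge\widetilde Q_f(\phi\|Z)$ for every anti-monotone $f$.*

*(ii) There is an operator $K$ such that*
$$
\|K\|_\infty\le1,\qquad K|\psi\rangle=|\phi\rangle,\qquad KYK^\dagger\le Z.\tag{8}
$$

**Proof.** Assume (ii), and let $0<t\le1$. Then $K(1-t+tY)K^\dagger\le1-t+tZ$, which is equivalent to
$$
K^\dagger(1-t+tZ)^{-1}K\le(1-t+tY)^{-1}.
$$
Since $g_t(x)=[(1-t+tx)^{-1}-1]/t$, taking the expectation in $\psi$ gives (i) for $g_t$. The case $t=0$ follows by continuity, and general $f$ follows from (7).

Now suppose that (ii) fails. Let $\mathcal K$ be the affine space of operators with $K^\dagger|\phi\rangle=|\psi\rangle$. A contraction in $\mathcal K$ has $\langle\phi|K|\psi\rangle=1$ and therefore maps $\psi$ to $\phi$. Hence the largest eigenvalue of
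$$
(KK^\dagger-I)\oplus(KYK^\dagger-Z)
$$
is positive for every $K\in\mathcal K$. This eigenvalue is continuous in $K$ and tends to infinity with $\|K\|_\infty$, so its minimum is positive. Write it as a maximum over block-diagonal states. The expectation in each such state is convex in $K$, and Sion's minimax theorem gives $\Lambda_0,\Lambda_1\ge0$ with
$$
\inf_{K\in\mathcal K}\operatorname{Tr}\{\Lambda_0KK^\dagger+\Lambda_1KYK^\dagger\}>\operatorname{Tr}\{\Lambda_0+\Lambda_1Z\}.\tag{9}
$$
Adding a small multiple of $I$ to $\Lambda_0$ preserves (9), so we may take $\Lambda_0>0$.

Write $Y=\sum_ky_k|k\rangle\langle k|$ and $|v_k\rangle=K|k\rangle$. The left side of (9) minimizes $\sum_k\langle v_k|\Lambda_0+y_k\Lambda_1|v_k\rangle$ under the separate constraints $\langle v_k|\phi\rangle=\langle k|\psi\rangle$. By the Cauchy–Schwarz inequality, it equals $\langle\psi|u(Y)|\psi\rangle$, where
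$$
u(y)=1\big/\langle\phi|(\Lambda_0+y\Lambda_1)^{-1}|\phi\rangle.
$$
The same minimization with $(\phi,Z)$ in place of $(\psi,Y)$ admits $K=I$. Thus the right side of (9) is at least $\langle\phi|u(Z)|\phi\rangle$.

Diagonalizing $\Lambda_0^{-1/2}\Lambda_1\Lambda_0^{-1/2}$ shows that $1/u(y)=\sum_jw_j/(1+b_jy)$ with $w_j,b_j\ge0$. This function is positive and anti-monotone, so $f=-u$ is anti-monotone. By (9), this $f$ violates (i). ∎

## III. Adaptive channel discrimination

Fix an isometry $V:A\to B$, let $\mathcal V(\cdot)=V(\cdot)V^\dagger$, and let $\mathcal M$ be any channel from $A$ to $B$.

An *$n$-use protocol* prepares a state of $A$ and a memory. It applies the unknown channel to $A$ a total of $n$ times, with arbitrary channels acting on the output and the memory after each use. The memory may have any finite dimension. Call the final state $\rho_n$ if the unknown channel is $\mathcal V$, and $\sigma_n$ if it is $\mathcal M$.

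Let $p_n$ be the infimum of the average error probability, with equal priors, over all protocols and final measurements. Let $\beta_n(\varepsilon)$ be the infimum of the probability of mistaking $\mathcal M$ for $\mathcal V$, when the opposite error has probability at most $\varepsilon$.

The amortized divergence of [8] is
$$
a_\alpha\equiv\widetilde D^{\mathcal A}_\alpha(\mathcal V\|\mathcal M)=\sup_{\rho_{RA},\sigma_{RA}}\Big[\widetilde D_\alpha(\mathcal V(\rho)\|\mathcal M(\sigma))-\widetilde D_\alpha(\rho\|\sigma)\Big].\tag{10}
$$
The supremum is over all systems $R$ and all states with $\widetilde D_\alpha(\rho\|\sigma)<\infty$, and its value lies in $[0,\infty]$. Data processing and induction on $n$ give
$$
\widetilde D_\alpha(\rho_n\|\sigma_n)\le n\,a_\alpha.\tag{11}
$$

The first step is to use (6) to restrict (10) to pure $\rho$. Call a triple $(\psi,Y,Z)$ *admissible* if, for some system $R$, $\psi$ is a unit vector in $RA$, $Y>0$ acts on $RA$, and $Z>0$ acts on $RB$ with $Z\ge\mathcal M(Y)$.

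**Lemma 3.** *(a) For $\alpha\in[1/2,\infty]$,*
$$
a_\alpha=\sup_{(\psi,Y,Z)\ \mathrm{admissible}}\Big[\widetilde D_\alpha(V\psi\|Z)-\widetilde D_\alpha(\psi\|Y)\Big].\tag{12}
$$
*In particular, $a_\alpha$ is lower semicontinuous in $\alpha$, and the minimum in (1) exists.*

*(b) $a_1\le a_\alpha$ for $\alpha>1$. If $V$ is unitary, this also holds for $1/2\le\alpha<1$.*

*(c) If $\alpha<1<\alpha'$ and $1/\alpha+1/\alpha'=2$, then $a_\alpha\le a_{\alpha'}$.*

**Proof.** (a) Call the right side $a$. Replacing $Z$ by $\mathcal M(Y)$ and normalizing $Y$ shows that $a\le a_\alpha$.

Conversely, take $\rho,\sigma$ as in (10), and put $Y=\sigma+\varepsilon I$ and $Z=\mathcal M(Y)+\varepsilon I$. If $\varphi$ purifies $\rho$, then $V\varphi$ purifies $\mathcal V(\rho)$, with the same purifying system. For every invertible state $\tau$ of that system, the triple $(\varphi,\tau^{-1}\otimes Y,\tau^{-1}\otimes Z)$ is admissible. Applying (6) twice gives
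$$
\widetilde D_\alpha(\mathcal V(\rho)\|Z)\le\widetilde D_\alpha(\rho\|Y)+a\le\widetilde D_\alpha(\rho\|\sigma)+a.
$$
Letting $\varepsilon\to0$ proves (12). Each term of the supremum is continuous in $\alpha$ by (5), which gives lower semicontinuity.

(b) By (5) and (12), for real $a$ and $s\neq0$, the inequality $a_\alpha\le a$ holds if and only if all admissible $Y,Z$ satisfy
$$
V^\dagger Z^sV\ge e^{-sa}Y^s\quad(s>0),\qquad V^\dagger Z^sV\le e^{-sa}Y^s\quad(s<0).\tag{13}
$$
For $s<0$, the operator Jensen inequality and operator monotonicity of the logarithm give
$$
sV^\dagger(\log Z)V\le\log(V^\dagger Z^sV)\le s\log Y-sa.
$$
Hence $-V^\dagger(\log Z)V\le a-\log Y$, and so $a_1\le a$. If $V$ is unitary, then $\log(V^\dagger Z^sV)=sV^\dagger(\log Z)V$, and taking logarithms in (13) gives the same conclusion for $s>0$.

(c) The order $\alpha'$ is paired with $-s$. If $a_{\alpha'}\le a$, then the operator Jensen inequality and (13) give
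$$
(V^\dagger Z^sV)^{-1}\le V^\dagger Z^{-s}V\le e^{sa}Y^{-s}.
$$
Inverting shows that $a_\alpha\le a$. ∎

The next theorem is the core of the paper. Its hypothesis allows a different input for each order $\alpha$. Its conclusion is a single input that can be rebuilt exactly from the output, with a prescribed pair $(\chi,\Omega)$ left over.

**Theorem 4 (Closing the cycle).** *Let $m\ge1$ be an integer. Let $\chi$ be a unit vector in a system $T$, and let $\Omega>0$ act on $T$. Suppose that*
$$
\widetilde D_\alpha(\chi\|\Omega)<m\,a_\alpha\qquad\text{for all }\alpha\in[1/2,\infty].\tag{14}
$$
*Then there are a finite-dimensional system $R$, a unit vector $\psi$ in $RA^m$, an operator $Y>0$ on $RA^m$, and a contraction $K:RB^m\to RA^mT$ such that*
$$
KV^{\otimes m}|\psi\rangle=|\psi\rangle|\chi\rangle,\qquad K\mathcal M^{\otimes m}(Y)K^\dagger\le Y\otimes\Omega.\tag{15}
$$

**Proof.** For a triple $e=(\psi,Y,Z)$ that is admissible for $\mathcal M^{\otimes m}$, define
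$$
\Delta_e(f)=\widetilde Q_f(V^{\otimes m}\psi\|Z)-\widetilde Q_f(\psi\otimes\chi\|Y\otimes\Omega).\tag{16}
$$
By (3), this is linear in $f$ and vanishes on constants.

It suffices to find $e$ with $\Delta_e(g_t)>0$ for all $t\in[0,1]$. Indeed, (7) then gives $\Delta_e(f)\ge0$ for every anti-monotone $f$, and Proposition 2 together with $Z\ge\mathcal M^{\otimes m}(Y)$ gives (15). Suppose, for a contradiction, that no such $e$ exists.

*Step 1: Some optimized $f$-divergence is an obstruction.* The functions $t\mapsto\Delta_e(g_t)$ belong to $C[0,1]$, because $Y$, $Z$, and $\Omega$ are positive definite. They also form a convex set. Given $e_1,e_2$ and $0\le\lambda\le1$, take $R=R_1\oplus R_2$ and
$$
e=\big(\sqrt\lambda\,\psi_1\oplus\sqrt{1-\lambda}\,\psi_2,\ Y_1\oplus Y_2,\ Z_1\oplus Z_2\big).
$$
This triple is admissible, and $\Delta_e=\lambda\Delta_{e_1}+(1-\lambda)\Delta_{e_2}$.

By assumption, this convex set misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $[0,1]$ with $\int\Delta_e(g_t)\,d\mu(t)\le0$ for every $e$.

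Through (7), identify the probability measures on $[0,1]$ with the anti-monotone functions normalized by $f(1)=0$ and $f'(1)=-1$. We have shown that
$$
\mathcal F=\{f\text{ normalized and anti-monotone}:\ \Delta_e(f)\le0\text{ for every }e\}
$$
is nonempty. It is convex, and it is compact in the weak topology of measures.

*Step 2: Some obstruction is invariant under rescaling.* For $c>0$, let
$$
(\Theta_cf)(x)=\frac{f(cx)-f(c)}{-cf'(c)}.
$$
This is the normalization of the function $x\mapsto f(cx)$, so $\Theta_c\Theta_{c'}=\Theta_{cc'}$. A direct calculation gives
$$
g_t(cx)-g_t(c)=\frac{c}{(1-t+tc)^2}\,g_{t'}(x),\qquad t'=\frac{tc}{1-t+tc}.\tag{17}
$$
Thus $\Theta_c$ multiplies $\mu$ by a continuous positive weight, pushes it forward under $t\mapsto t'$, and normalizes it. In particular, $\Theta_c$ is weakly continuous.

If $(\psi,Y,Z)$ is admissible, then so is $(\psi,cY,cZ)$, and
$$
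\Delta_{(\psi,Y,Z)}(\Theta_cf)=\frac{\Delta_{(\psi,cY,cZ)}(f)}{-cf'(c)}.
$$
The denominator is positive, so $\Theta_c$ maps $\mathcal F$ into itself. By the Schauder–Tychonoff theorem, it has a fixed point in $\mathcal F$.

For $c_k=\exp(2^{-k})$, the fixed-point sets of $\Theta_{c_k}$ in $\mathcal F$ are nonempty and compact. They decrease with $k$, because $\Theta_{c_k}=\Theta_{c_{k+1}}^2$. Choose $f$ in their intersection. Then
$$
f(cx)-f(c)=-cf'(c)f(x)
$$
whenever $\log c$ is a dyadic rational, and by continuity for all $c>0$.

*Step 3: An invariant obstruction is a Rényi divergence.* Differentiating the last identity in $x$ gives $-f'(cx)=f'(c)f'(x)$. The positive continuous function $-f'$ is therefore multiplicative, so $-f'(x)=x^{s-1}$ for some real $s$. This says that $f=f_s$. Since $1-s=f''(1)=2\int t\,d\mu(t)$, we have $s\in[-1,1]$.

Let $\alpha$ be the order paired with $s$. By (5), the condition $\Delta_e(f_s)\le0$ reads
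$$
\widetilde D_\alpha(V^{\otimes m}\psi\|Z)-\widetilde D_\alpha(\psi\|Y)\le\widetilde D_\alpha(\chi\|\Omega).
$$
Take $e$ to be the $m$th tensor power of a triple admissible for $\mathcal M$, and optimize using (12). The result is $m\,a_\alpha\le\widetilde D_\alpha(\chi\|\Omega)$, which contradicts (14). ∎

The objects in (15) define the following *cyclic protocol*. Prepare $\psi$. In each round, send $A^m$ through $m$ uses of the unknown channel, and apply the instrument with Kraus operators $K$ and $(I-K^\dagger K)^{1/2}$. On the first outcome, store $T$ and continue. On the second, raise an alarm and ignore the remaining uses.

If the channel is $\mathcal V$, no alarm occurs, and after $j$ rounds the stored state is $\chi^{\otimes j}$. If the channel is $\mathcal M$, we start from the operator inequality $\psi\le\langle\psi|Y^{-1}|\psi\rangle\,Y$ and apply (15) $j$ times. The subnormalized state $\eta_j$ of the stored systems on the event of no alarm then satisfies
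$$
\eta_j\le C\,\Omega^{\otimes j},\qquad C=\langle\psi|Y^{-1}|\psi\rangle\operatorname{Tr}\{Y\}.\tag{18}
$$

**Theorem 5 (Adaptive Chernoff exponent).** *Let $\mathcal V$ be an isometric channel and $\mathcal M$ any channel between the same finite-dimensional systems. Let $\xi\in[0,\infty]$ be given by (1). For every real $r<\xi$ there is a constant $C$ such that, for all $n$,*
$$
\tfrac14e^{-n\xi}\le p_n\le\beta_n(0)\le Ce^{-nr}.\tag{19}
$$
*The last bound is met by a protocol whose memory does not depend on $n$. In particular,*
$$
\lim_{n\to\infty}-\frac1n\log p_n=\lim_{n\to\infty}-\frac1n\log\beta_n(0)=\xi.
$$

**Proof.** Let $F=\exp[-\widetilde D_{1/2}(\rho_n\|\sigma_n)]$ be the fidelity of the final states of any protocol. By the Fuchs–van de Graaf inequality, the average error is at least $\frac12(1-\sqrt{1-F})\ge F/4$. Monotonicity in the order and (11) give $F\ge e^{-na_\alpha}$ for every $\alpha\ge1/2$. This proves the first inequality, and the second is immediate.

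By Lemma 3(b), $r<a_\alpha$ for all $\alpha\in[1/2,\infty]$. Apply Theorem 4 with $m=1$, a one-dimensional system $T$, and $\Omega=e^{-r}$. Run the cyclic protocol for $n$ rounds, and answer $\mathcal V$ exactly when there is no alarm. This test never rejects $\mathcal V$, and by (18) it accepts $\mathcal M$ with probability at most $Ce^{-nr}$. Its memory consists of $R$ and one alarm bit. ∎

## IV. A single-use formula

The supremum in (10) involves a reference system of unbounded dimension. This section replaces it by a quantity defined on the span of the Kraus operators.

Three known results enter here and in Section V. Let
$$
\widetilde D_\alpha^{\rm reg}=\lim_{n\to\infty}\frac1n\sup_{\psi_{RA^n}}\widetilde D_\alpha\big(\mathcal V^{\otimes n}(\psi)\|\mathcal M^{\otimes n}(\psi)\big),\qquad D^{\rm reg}=\widetilde D_1^{\rm reg}.
$$
First, $a_1=D^{\rm reg}$ [4]. Second, $a_\alpha\le\widetilde D^{\rm reg}_\alpha$ for $\alpha>1$ [18]. Third, $\widetilde D^{\rm reg}_\alpha\to D^{\rm reg}$ as $\alpha\downarrow1$, and $-\frac1n\log\beta_n(\varepsilon)\to D^{\rm reg}$ for $0<\varepsilon<1$ [5].

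Let $\{M_j\}$ be linearly independent Kraus operators of $\mathcal M$, with span $\mathcal S$. For $L=\sum_jc_jM_j$, put
$$
|L|_0=\|L\|_\infty,\qquad|L|_1=\Big(\sum\nolimits_j|c_j|^2\Big)^{1/2}.
$$
For $0<s<1$, let $|L|_s$ be the complex interpolation norm [19]. It is the infimum of
$$
\sup_{y\in\mathbb R}\max\{|L(iy)|_0,\ |L(1+iy)|_1\}
$$
over bounded continuous $\mathcal S$-valued functions on the strip $0\le\operatorname{Re}z\le1$ that are analytic in its interior and satisfy $L(s)=L$. It obeys $|L|_s\le|L|_0^{1-s}|L|_1^s$. Its dual norm is the interpolation norm of the two dual norms [19, Section 4.5].

Interpolation was first applied to $\widetilde D_\alpha$ by Beigi [20]. For orders above one, Wang and Yang [5] bound the regularized divergence by splitting a dilation into pieces controlled in two similar norms.

**Theorem 6.** *For $0<s\le1$, let*
$$
\nu_s=\min\{|L|_s:\ L\in\mathcal S,\ V^\dagger L=I_A\},
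$$
*with $\nu_s=\infty$ if there is no such $L$. Then $a_\alpha=\frac2s\log\nu_s$ for $\alpha=1/(1+s)$, and*
$$
\xi=\inf_{0<s\le1}\frac2s\log\nu_s.\tag{20}
$$

**Proof.** *Upper bound on $a_\alpha$.* Let $Y,Z$ be admissible. The Cauchy–Schwarz inequality gives $LYL^\dagger\le|L|_1^2\,\mathcal M(Y)$ for $L\in\mathcal S$, and so $\|Z^{-1/2}LY^{1/2}\|_\infty\le|L|_1$. The three-lines theorem, applied to $Z^{-z/2}L(z)Y^{z/2}$, extends this to
$$
\|Z^{-s/2}LY^{s/2}\|_\infty\le|L|_s.
$$
Equivalently, $LY^sL^\dagger\le|L|_s^2Z^s$. If $V^\dagger L=I$, it follows that $Y^s\le|L|_s^2\,V^\dagger Z^sV$. By (13), $a_\alpha\le\frac2s\log\nu_s$.

*Lower bound on $a_\alpha$.* Assume that $a=a_\alpha$ is finite. By continuity, (13) holds for all $Y\ge0$ with $Z=\mathcal M(Y)$. Applying it to $m$ systems in turn gives
$$
Y^s\le e^{msa}\,(V^{\otimes m})^\dagger\big[\mathcal M^{\otimes m}(Y)\big]^sV^{\otimes m}.\tag{21}
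$$

Fix $0<\kappa<\nu_s$. The set $\{V^\dagger L:|L|_s\le\kappa\}$ is compact, convex, and invariant under phases, and it does not contain $I$. By separation, there is an operator $X$ on $A$ with $\operatorname{Tr}\{X\}=1$ such that the functional
$$
\ell(L)=\operatorname{Tr}\{XV^\dagger L\}
$$
has norm less than $1/\kappa$ with respect to $|\cdot|_s$.

Put $w=(m+1)^{(\dim A)^2}$. There is a state $\omega$ on $A^m$ with $\rho^{\otimes m}\le w\omega$ for every state $\rho$ on $A$. One can take the marginal of the maximally mixed state on the symmetric subspace of $(A\otimes A)^{\otimes m}$ [21]. In particular, $\omega$ is invertible.

Let $\varphi$ purify $\omega$. The map $O\mapsto O|\varphi\rangle$ is injective on operators on $A^m$. Hence there is a vector $\zeta$, not necessarily normalized, with
$$
\langle\zeta|O|\varphi\rangle=\operatorname{Tr}\{X^{\otimes m}O\}\qquad\text{for all }O.
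$$
Define $J|j_1\cdots j_m\rangle=(M_{j_1}\otimes\cdots\otimes M_{j_m})|\varphi\rangle$ and $G=J^\dagger J>0$. Then $\mathcal M^{\otimes m}(\varphi)=JJ^\dagger$ and $(JJ^\dagger)^s=JG^{s-1}J^\dagger$. Also, $\langle\zeta|(V^{\otimes m})^\dagger J=u^{\otimes m}$, where $u$ is the row vector with entries $\ell(M_j)$.

Take $Y=\varphi$ in (21) and evaluate in $\zeta$. Since $\langle\zeta|\varphi\rangle=1$, we find
$$
1\le e^{msa}\,\big\|u^{\otimes m}G^{(s-1)/2}\big\|^2.\tag{22}
$$

We now show that the norm in (22) is at most $\sqrt w\,\kappa^{-m}$. For $s=1$ this holds because $\|u\|$ is the dual norm of $\ell$. For $s<1$, duality gives a bounded analytic family $\ell_z$ with $\ell_s=\ell$. Its norm is at most $1/\kappa$ with respect to $|\cdot|_0$ on $\operatorname{Re}z=0$, and with respect to $|\cdot|_1$ on $\operatorname{Re}z=1$. Let $u_z$ have entries $\ell_z(M_j)$, and put
$$
H(z)=u_z^{\otimes m}G^{(z-1)/2}.
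$$

On $\operatorname{Re}z=1$, we have $\|H(z)\|=\|u_z\|^m\le\kappa^{-m}$. On $\operatorname{Re}z=0$, we have
$$
\|H(z)\|=\sup_{0\ne L\in\mathcal S^{\otimes m}}\frac{|\ell_z^{\otimes m}(L)|}{\|L|\varphi\rangle\|}.
$$
On this line, the Hahn–Banach theorem gives $\ell_z(L)=\operatorname{Tr}\{WL\}$ for some $W:B\to A$ with trace norm at most $1/\kappa$, and we may assume $W\neq0$. Let $\rho$ be the state proportional to $(WW^\dagger)^{1/2}$. The polar decomposition and the Cauchy–Schwarz inequality give
$$
|\operatorname{Tr}\{W^{\otimes m}L\}|\le\kappa^{-m}\operatorname{Tr}\{\rho^{\otimes m}L^\dagger L\}^{1/2}\le\sqrt w\,\kappa^{-m}\,\|L|\varphi\rangle\|.
$$
The three-lines theorem now gives $\|H(s)\|\le\sqrt w\,\kappa^{-m}$, as required.

By (22), $\kappa^{2m}\le we^{msa}$. Letting $m\to\infty$ and then $\kappa\uparrow\nu_s$ proves that $a_\alpha\ge\frac2s\log\nu_s$.

*The endpoint $\alpha=1$.* Lemma 3(c) and the three results quoted above give $\limsup_{\alpha\uparrow1}a_\alpha\le D^{\rm reg}=a_1$. The minimum in (1) therefore equals the infimum over $\alpha<1$, which is (20). ∎

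## V. Examples

### A. Unitary gates

If $A$ is one-dimensional, the two channels prepare a pure state $v$ and a state $\gamma$. Then $a_\alpha=\widetilde D_\alpha(v\|\gamma)$ by additivity, and the minimum in (1) lies at $\alpha=1/2$. This recovers the known exponent $-\log\langle v|\gamma|v\rangle$ [2]. For a unitary gate, the minimum lies at the other end of the interval.

**Corollary 7.** *Let $\mathcal V$ be a unitary channel and $\mathcal M$ any channel on the same finite-dimensional system. For every $\varepsilon\in[0,1)$,*
$$
\lim_{n\to\infty}-\frac1n\log p_n=\lim_{n\to\infty}-\frac1n\log\beta_n(\varepsilon)=D^{\rm reg}(\mathcal V\|\mathcal M).
$$

**Proof.** Lemma 3(b) and [4] give $\xi=a_1=D^{\rm reg}$. Theorem 5 then covers $p_n$ and $\varepsilon=0$. The case $\varepsilon>0$ is the result of [5]. ∎

### B. A damped and dephased qubit

Let $V=I$ on a qubit, and let $\mathcal M$ have the Kraus operators
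$$
\sqrt{1-\delta}\,E_+,\qquad\sqrt\delta\,E_-,\qquad\tfrac{\sqrt3}2|0\rangle\langle1|,\qquad\text{where }E_\pm=\operatorname{diag}(1,\pm\tfrac12).
$$
This is amplitude damping followed by a phase flip of probability $\delta$. We compare the exponents as $\delta\downarrow0$.

A non-adaptive protocol may be taken to use a pure input $\psi$ on $RA^n$. As in [7], [10], its fidelity is at least
$$
(1-\delta)^n\langle\psi|E_+^{\otimes n}|\psi\rangle^2\ge[(1-\delta)/4]^n.
$$
Its Chernoff exponent is therefore at most $\log4+o(1)$.

For a lower bound on $\xi$, use one maximally entangled input and test for the vector $(|00\rangle-2|11\rangle)/\sqrt5$. This outcome has probability $1/10$ under $\mathcal V$ and $2\delta/5$ under $\mathcal M$. Data processing and Corollary 7 give $\xi\ge\frac1{10}\log(1/\delta)-O(1)$.

For an upper bound, write $I=E_++\frac12(E_+-E_-)$. The first term has norms $1$ and $(1-\delta)^{-1/2}$. The second has norms $1/2$ and $\lambda=[4\delta(1-\delta)]^{-1/2}$. Choosing $s$ with $\lambda^s=6$ gives $|I|_s\le4+o(1)$. By Theorem 6,
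$$
\xi\le\Big(\frac{\log4}{\log6}+o(1)\Big)\log\frac1\delta.
$$
On the other hand, $I=\frac32E_+-\frac12E_-$ gives $a_{1/2}=\log|I|_1^2=\log(1/\delta)+O(1)$.

Thus $\xi$ exceeds the non-adaptive exponent by an unbounded factor. It also lies below the amortized fidelity bound $a_{1/2}$ of [8] by an unbounded amount.

## VI. On exact conversion into states

Theorem 4 also determines what else can be produced from the unknown channel, in the setting of [3]. Given states $\rho$ and $\sigma$, call a rate $r\ge0$ *achievable* if, for all large $n$, some $n$-use protocol ends with exactly
$$
\rho_n=\rho^{\otimes\lfloor rn\rfloor},\qquad\sigma_n=\sigma^{\otimes\lfloor rn\rfloor}.
$$
The state $\rho$ may be mixed and need not commute with $\sigma$.

**Theorem 8.** *Let $\mathcal V$ and $\mathcal M$ be as in Theorem 5, and let $\rho\ne\sigma$ be finite-dimensional states with $\sigma>0$. The supremum of the achievable rates is*
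$$
r^*=\inf_{1/2\le\alpha\le\infty}\frac{\widetilde D^{\mathcal A}_\alpha(\mathcal V\|\mathcal M)}{\widetilde D_\alpha(\rho\|\sigma)}.
$$

**Proof.** By (11) and additivity, no rate above $r^*$ is achievable.

For the other direction, we first replace the target by a pure one. This step is a form of the regularized Uhlmann theorem of [22], uniform in $\alpha$, and it uses the standard pinching method.

Let $d$ be the dimension of the target system, and let $k\ge1$. Let $P_1,\dots,P_N$ be the joint spectral projectors of $\sigma^{\otimes k}$ and of the pinching of $\rho^{\otimes k}$ with respect to $\sigma^{\otimes k}$. They are linearly independent and permutation invariant, so $N\le(k+1)^{d^2}$. Put
$$
x_i=\operatorname{Tr}\{P_i\rho^{\otimes k}\},\qquad y_i=\operatorname{Tr}\{P_i\sigma^{\otimes k}\}.
$$

Let $\chi$ purify $\rho^{\otimes k}$. For $x_i>0$, the vectors $|e_i\rangle=P_i|\chi\rangle/\sqrt{x_i}$ are orthonormal and have marginals $P_i/\operatorname{Tr}\{P_i\}$. On their span $T$, which contains $\chi$, define
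$$
\Omega=\tfrac12\sum_{i:\,x_i>0}y_i\,|e_i\rangle\langle e_i|>0.
$$
The marginal of $\Omega$ is at most $\frac12\sigma^{\otimes k}$.

Apply (6) to the distributions $x$ and $y$, with $\tau=I/N$, and then use data processing. For every $\alpha\in[1/2,\infty]$, this gives
$$
\widetilde D_\alpha(\chi\|\Omega)\le\widetilde D_\alpha(x\|y)+\log(2N)\le k\widetilde D_\alpha(\rho\|\sigma)+\log(2N).\tag{23}
$$

Now let $0<r<r'<r''<r^*$ and $m=\lceil k/r'\rceil$. Then
$$
m\,a_\alpha\ge k\,(r''/r')\,\widetilde D_\alpha(\rho\|\sigma).
$$
We have $\widetilde D_\alpha(\rho\|\sigma)\ge\widetilde D_{1/2}(\rho\|\sigma)>0$ and $\log N=O(\log k)$. So for large $k$, (23) implies (14), and also $k/m>r$. Fix such a $k$.

Run the cyclic protocol for $j=\lfloor n/m\rfloor$ rounds and discard the purifying systems. Under $\mathcal V$, the output is $\rho^{\otimes jk}$. Under $\mathcal M$, by (18), the subnormalized output $\eta$ on the event of no alarm satisfies $\eta\le C2^{-j}\sigma^{\otimes jk}$.

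For large $n$ we have $C2^{-j}<1$. After an alarm, the protocol can therefore prepare the state
$$
(\sigma^{\otimes jk}-\eta)/(1-\operatorname{Tr}\{\eta\}).
$$
The total output under $\mathcal M$ is then exactly $\sigma^{\otimes jk}$. Finally, $jk\ge rn$ for large $n$, and the surplus copies can be discarded. ∎

When $A$ is one-dimensional, Theorem 8 has a thermodynamic reading. Regard $\gamma$ and $\sigma$ as Gibbs states. The optimal rate for converting copies of a pure state $v$ exactly into copies of $\rho$, by Gibbs-preserving channels, is
$$
\inf_{1/2\le\alpha\le\infty}\widetilde D_\alpha(v\|\gamma)\big/\widetilde D_\alpha(\rho\|\sigma).
$$
Rényi conditions of this kind are known for commuting states [23], while noncommuting faithful states have many more additive monotones [24]. For a pure initial state, the sandwiched divergences determine the rate.

## VII. Conclusion

This paper determined the adaptive Chernoff exponent for an isometry tested against an arbitrary finite-dimensional channel. It can be approached with finite memory and one-sided error, and for a unitary gate it equals the Stein exponent. Although the answer mentions only Rényi divergences, the proof uses all of Wilde's optimized $f$-divergences, because it is the full family that decides whether an input can be rebuilt.

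Three questions remain open. The fixed-point argument gives no bound on the memory needed to approach $\xi$. The full trade-off between the two errors is not determined here for non-unitary isometries. Finally, the proof relies on the state staying pure under one hypothesis, so it does not cover two noisy channels.
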